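# A SHORT PROOF OF ELKIN'S CONVERGENCE THEOREM FOR THE GAUSS-SEIDEL METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Elkin's theorem on the under-relaxed Gauss-Seidel method. The functional is continuously differentiable, and the initial point lies in a compact component of its level set which contains only isolated critical points and no line segment on which the functional is constant. If the relaxation factors are bounded below by a forcing function of the directional derivative, the iterates converge to a critical point. The proof rests on one passage to the limit and uses no estimate of the step-size or of the decrease in the functional. The same argument is then applied to block relaxation for strictly pseudo-convex functionals, with over-relaxation allowed under Elkin's additional hypotheses.

## INTRODUCTION

The Gauss-Seidel method minimizes a functional $g$ by changing one coordinate at a time. Schechter [10] proved its convergence for functionals with a uniformly positive definite second derivative. Elkin [3, Theorem 4.1.1] removed all convexity. He asked only that $g$ be continuously differentiable and that, on a compact component of a level set, it have isolated critical points and be constant on no line segment. His iteration is $u^{p+1}=u^p-w_pa_pe^p$, where $e^p$ is a signed coordinate vector, $a_p$ is the distance to the first stationary point in the direction $-e^p$, and $w_p\le 1$ is a relaxation factor which may tend to zero with the directional derivative. An example of Powell [8] shows that coordinate methods can cycle when $g$ has flat segments.

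Elkin's proof combines four theorems of his report. The longest, Theorem 3.2.1, shows that $g'(u^p)e^p\to0$. It introduces an auxiliary step-size, bounds it below by an inverse modulus of continuity of $g'$, derives an inequality of sufficient decrease, and transfers this to the actual step by a comparison principle. The other three show that the steps tend to zero, that $g'(u^p)\to0$ (by a second use of the modulus), and that the iterates converge. The treatment of Ortega and Rheinboldt [6, Chapter 14] follows the same plan, and we know of no proof of the full theorem which departs from it.

Direct compactness arguments are familiar when each step ends at an exact minimum over its block of variables; see Bertsekas [1, Proposition 2.7.1], Grippo and Sciandrone [4], Tseng [11] and, for minimization of upper bounds, Razaviyayn, Hong and Luo [9]. These arguments carry the minimizing property to the limit. That property is not available here, since the first stationary point need not be a minimum and the iterate may stop far short of it.

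Our observation is that the analysis of step-size can be omitted altogether. Suppose that $u^p,e^p,a_p,w_p$ tend to $x,e,a,w$ along a subsequence. The absence of flat segments gives $wa=0$, and *the vanishing of either factor gives $g'(x)e=0$*. Thus the limit which shows that the steps become small also shows that limit points are critical.

The other ingredients are known. The limiting flat segment is Elkin's [3, Theorem 2.4.2]. The final step is a local form of a theorem of Ostrowski [7], of the kind used by Moré and Sorensen [5, Lemma 4.10]. A similar division into cases occurs in the usual analysis of Armijo's rule [1, Section 1.2]. No result from these sources is assumed below.

Chapter I contains the complete proof of Elkin's theorem, under his hypotheses. Chapter II, on which Chapter I does not depend, obtains all three parts of his block theorem [3, Theorem 5.4.1] in the same way. In its under-relaxed case, strict pseudo-convexity replaces uniform pseudo-convexity.

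## CHAPTER I

## THE GAUSS-SEIDEL METHOD

**1.1 Preliminaries.** Throughout, $D\subset E^n$ is open, $g:D\to R$ is continuously differentiable, and $u^0\in D$. We write $L_0$ for the connected component of $\{u\in D: g(u)\le g(u^0)\}$ containing $u^0$, and we assume that $L_0$ is compact.

A function $d:[0,\infty)\to[0,\infty)$ is *forcing* if $d(t_p)\to0$ implies $t_p\to0$. The functional $g$ has *property S* on $L_0$ if it is not constant on any segment $[u,v]\subset L_0$ with $u\ne v$.

We first check that the step-size, which is due to Curry [2], exists.

**Lemma 1.1.1.** *Let $u\in L_0$, $\|e\|=1$ and $g'(u)e\ge0$. Then $g'(u-te)e=0$ has a smallest non-negative solution $a$. For $0\le t\le a$ the point $u-te$ lies in $L_0$ and $g(u-te)$ is non-increasing.*

*Proof:* If $g'(u)e=0$, then $a=0$. Otherwise let $[0,a)$ be the largest interval on which $u-te\in D$ and $g'(u-te)e>0$. On it $g(u-te)$ decreases, so these points form a connected subset of the level set and lie in $L_0$. By compactness, $a$ is finite and $u-ae\in L_0$. Finally, $g'(u-ae)e$ is non-negative by continuity, and it is not positive by the maximality of $a$. ∎

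**1.2 The Convergence Theorem.** Let $e_0,\dots,e_{n-1}$ be the coordinate vectors and let $d$ be a forcing function. Given $u^p$, take $e^p=\pm e_i$, $i=p \pmod n$, with the sign chosen so that $g'(u^p)e^p\ge0$. Let $a_p$ be the smallest non-negative number with

$$g'(u^p-a_pe^p)e^p=0, \tag{1.2.1}$$

and set

$$u^{p+1}=u^p-w_pa_pe^p,\qquad d(g'(u^p)e^p)\le w_p\le1. \tag{1.2.2}$$

**Theorem 1.2.1** (Elkin). *Let $g$ be continuously differentiable and $L_0$ compact. Assume that $g$ has property S on $L_0$ and that the zeros of $g'$ in $L_0$ are isolated. Then the iterates (1.2.2) are well-defined, lie in $L_0$, and converge to a zero of $g'$.*

*Proof:* By Lemma 1.1.1 and induction, the iterates are defined, and each segment $[u^p,u^p-a_pe^p]$ lies in $L_0$ with $g$ non-increasing along it. Hence $\{a_p\}$ is bounded and $g(u^p)$ decreases to a limit $\gamma$. We claim:

> (∗) *If $u^p\to x$ along a subsequence, then along that subsequence $u^{p+1}\to x$ and $g'(x)e^p\to0$.*

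Since $e^p,a_p,w_p$ are bounded, it suffices to prove this when they converge along the subsequence, say to $e,a,w$. On $[u^p,u^{p+1}]$ the values of $g$ lie between $g(u^{p+1})$ and $g(u^p)$, so $g\equiv\gamma$ on the limiting segment $[x,x-wae]\subset L_0$. By property S,

$$wa=0,$$

and therefore $u^{p+1}\to x$. If $a=0$, then (1.2.1) gives $g'(x)e=0$ in the limit. If $w=0$, then (1.2.2) gives $d(g'(u^p)e^p)\to0$, and again $g'(x)e=0$. This proves (∗).

Let $x$ be any limit point of the iterates. Applying (∗) $n$ times, we have $g'(x)e^{p+j}\to0$ along a subsequence, for $0\le j<n$. Up to sign and order these $n$ directions are the coordinate vectors, so $g'(x)=0$.

Now fix a limit point $x$ and a closed ball $B$ about $x$ containing no other zero of $g'$ in $L_0$. The iterates lying in $B$ form a subsequence whose only limit point is $x$, so they converge to $x$. By (∗), so do their successors. Thus for large $p$, $u^p\in B$ implies $u^{p+1}\in B$. The subsequence therefore contains all but finitely many iterates, and $u^p\to x$. ∎

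The coordinate directions entered only in passing from (∗) to $g'(x)=0$. We therefore also obtain the extension noted in [3, Section 4.2], which covers the Rosenbrock directions.

**Corollary 1.** *Theorem 1.2.1 remains true for any unit vectors $e^p$ with $g'(u^p)e^p\ge0$, provided that for some integer $m$ and some $c>0$,*

$$\max_{0\le j<m}|y^Te^{p+j}|\ge c\|y\|\qquad\text{for all } p \text{ and all } y\in E^n.$$

*Proof:* Apply (∗) $m$ times instead of $n$ times, and take $y=g'(x)^T$. ∎

## CHAPTER II

## BLOCK METHODS

**2.1 The Block Step.** We keep the assumptions on $g$ and $L_0$ made at the start of Section 1.1. In this chapter $g$ is also *strictly pseudo-convex* on $L_0$, that is,

$$g(v)\le g(u)\quad\text{implies}\quad g'(u)(u-v)>0\qquad(u,v\in L_0,\ u\ne v). \tag{2.1.1}$$

This follows from the uniform pseudo-convexity assumed in [3]. The set $L_0$ is not assumed to be convex.

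**Lemma 2.1.1.** *Assume (2.1.1), let $u\in L_0$, and let $H$ be a subspace. There is exactly one $v\in L_0\cap(u+H)$ at which $g'$ vanishes on $H$, and it is the unique minimum of $g$ on that set. If $u-v=ae$ with $a>0$ and $\|e\|=1$, then $g'(u)e>0$ and $a$ is the step-size of Lemma 1.1.1.*

*Proof:* Let $v$ minimize $g$ on the compact set $L_0\cap(u+H)$. If $g'(v)$ did not vanish on $H$, then $g$ would decrease along a short segment from $v$ in $u+H$. This segment would lie in $L_0$, a contradiction.

By (2.1.1), $g'$ cannot vanish on $z-v$ at both of two distinct points $z,v\in L_0$. This proves uniqueness. If $u\ne v$, then (2.1.1) gives $g'(u)e>0$. The point $z$ reached in Lemma 1.1.1 satisfies $g'(z)e=0=g'(v)e$, and $z-v$ is a multiple of $e$, so $z=v$. ∎

**2.2 Convergence of Block Relaxation.** Let $H_0,\dots,H_{k-1}$ be non-zero subspaces which together span $E^n$, and put $H_p=H_{p \bmod k}$. Let $v^p$ be the point given by Lemma 2.1.1 for $u^p$ and $H_p$. Write $v^p=u^p-a_pe^p$, where $a_p\ge0$ and $e^p$ is a unit vector in $H_p$, and set

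$$u^{p+1}=u^p-w_pa_pe^p. \tag{2.2.1}$$

For a forcing function $d$ we abbreviate $\theta_p=d(g'(u^p)e^p)$.

**Theorem 2.2.1.** *Let $g$ be continuously differentiable, let $L_0$ be compact, and assume (2.1.1) together with one of the following.*

*(a) $\theta_p\le w_p\le1$.*

*(b) On $L_0$, $g'$ has Lipschitz constant $C>0$, and $g(v)\le g(u)$ implies $g'(u)(u-v)\ge c\|u-v\|^2$ for a fixed $c>0$. Moreover $1\le w_p\le1+(c/C)^{1/2}(1-\epsilon_p)$, where $\theta_p\le\epsilon_p\le1$.*

*(c) $g''$ exists and is constant on $L_0$, and $\theta_p\le w_p\le2-\theta_p$.*

*Then the iterates (2.2.1) are well-defined, lie in $L_0$, and converge to the unique minimum of $g$ in $L_0$.*

*Proof:* In each case $\theta_p\le1$. Following the idea of [3, Theorem 3.4.1], we first show that $u^p\in L_0$ implies

$$u^{p+1}\in L_0\quad\text{and}\quad g(u^{p+1})\le g(u^p-\theta_pa_pe^p). \tag{2.2.2}$$

If $a_p=0$ this is trivial, and if $w_p\le1$ it follows from Lemmas 2.1.1 and 1.1.1. Suppose then that $a_p>0$ and $w_p>1$. Drop the index $p$ and put $\varphi(t)=g(u-te)$, so that $\varphi'(a)=0$.

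Let $[0,T]$ be the largest interval on which $u-te\in L_0$. Then $T\ge a$. Also $\varphi(T)\ge\varphi(0)$, since otherwise a ball about $u-Te$ would lie in $L_0$. In case (b) we have $-\varphi'(t)\ge c(a-t)$ on $[0,a]$ and $\varphi'(t)\le C(t-a)$ on $[a,T]$. Integration gives

$$
\begin{aligned}
\varphi(t)-\varphi(a)&\ge\tfrac12c(a-t)^2, &&0\le t\le a,\\
\varphi(t)-\varphi(a)&\le\tfrac12C(t-a)^2, &&a\le t\le T.
\end{aligned} \tag{2.2.3}
$$

In case (c), $\varphi''$ is constant on $[0,T]$, and it is positive because $\varphi'(0)<0=\varphi'(a)$. So (2.2.3) holds with $c=C=\varphi''$.

In both cases $w-1\le(c/C)^{1/2}(1-\theta)$. From $\varphi(T)\ge\varphi(0)$ and (2.2.3) we get $T-a\ge(c/C)^{1/2}a$, whence $wa\le T$. Then

$$\varphi(wa)-\varphi(a)\le\tfrac12C(w-1)^2a^2\le\tfrac12c(1-\theta)^2a^2\le\varphi(\theta a)-\varphi(a),$$

which proves (2.2.2). Thus the iterates are defined and lie in $L_0$, and $g(u^p)$ decreases to a limit $\gamma$.

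We now pass to the limit as in Chapter I. Let $u^p,e^p,a_p,\theta_p$ tend to $x,e,a,\theta$ along a subsequence, and suppose that $a>0$. By (2.2.2) and Lemma 1.1.1, $g\equiv\gamma$ on $[x,x-\theta ae]$. If $\theta>0$, this gives $g'(x)e=0$. If $\theta=0$, the same follows because $d$ is forcing. But $x-ae=\lim v^p$ lies in $L_0$ and $g(x-ae)\le g(x)$, so (2.1.1) gives $g'(x)e>0$. This contradiction shows that the bounded sequence $\{a_p\}$ tends to zero.

The factors $w_p$ are bounded. Hence, if $u^p\to x$ along a subsequence, then also $v^{p+j}\to x$ for $0\le j<k$. Each of $H_0,\dots,H_{k-1}$ is annihilated by one of $g'(v^p),\dots,g'(v^{p+k-1})$, so $g'(x)=0$. By Lemma 2.1.1 with $H=E^n$, $x$ is the unique minimum of $g$ in $L_0$. The bounded sequence $\{u^p\}$ has no other limit point and therefore converges to it. ∎
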